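# Tight Bounds on Discretizing the Charging Delay Problem in Wireless Rechargeable Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fu et al. approximate the minimum time for a mobile RFID reader to charge $N$ nodes by solving a linear program over $O((N/\varepsilon)^2)$ candidate stops. These candidates preserve the delay within a factor $1+\varepsilon$ whatever energy each node demands. We determine how small a set with this property can be. For arbitrary nonincreasing charging models whose power varies by at most a factor of two, their bound is optimal, provided $\varepsilon$ is small and $N$ exceeds a constant multiple of $\log(1/\varepsilon)$. For their Friis model $\alpha/(d+\beta)^2$ in a square of side $L\beta$, with $L\ge1$, $N\ge3$ and $\varepsilon\le1$, the worst-case size is $\Theta(\min\{N/\varepsilon,\ L\sqrt N/\varepsilon,\ L^2/\varepsilon^2\})$. In the Friis model we also show that a reader stopping only at the nodes is always within a factor $1.182$ of optimal, and we construct a network in which it loses more than a factor $1.063$.

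## I. INTRODUCTION

A wireless rechargeable sensor node can work only after it has stored enough energy. When one mobile reader powers a whole network, the choice of its stops determines how long this takes. Fu, Cheng, Gu, Chen and He [1] wrote the problem as a linear program (LP) with one variable for each point of the plane. To make the LP finite, they drew concentric circles around the nodes and kept one candidate stop in each resulting region. In a field of fixed size there are $O((N/\varepsilon)^2)$ regions, and this count dominates their complexity analysis.

The construction has two useful features. It needs only that power does not increase with distance. It also ignores the energy thresholds, so the same candidates can be reused when nodes hold different residual energies or when only some request charging.

In this paper, we ask how far a reusable candidate set can be reduced. Our contributions are as follows:

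- We prove that the bound of [1] is optimal at the generality claimed there. For small $\varepsilon$ and $N\ge c_0\ln(1/\varepsilon)$, some nonincreasing model with power ratio two forces $\Omega((N/\varepsilon)^2)$ candidates (Theorem 4).
- For the Friis model, we give upper and lower bounds that match in the number of nodes, the accuracy and the field size (Theorems 1 and 3). In a fixed field the answer is $\Theta(\min\{\sqrt N/\varepsilon,1/\varepsilon^2\})$. Any method that approximates the power vector of every location, as [1] does, needs $\Omega(1/\varepsilon^2)$ candidates already for three nodes (Proposition 1).
- For the Friis model, we show that the worst-case loss from stopping only at nodes lies between $1.063$ and $1.182$ (Theorem 2 and Proposition 2). Both bounds apply to the equal-threshold problem of [1]. We do not determine the exact constant.

The lower bounds on size concern candidate sets fixed before the demands are known. This restriction is needed, since for one known demand vector the stops of an optimal schedule would suffice.

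Section II gives the model, and Section III presents our design. Section IV constructs the hard networks. Section V reviews related work, and Section VI concludes.

## II. PRELIMINARIES

### A. Energy Charging Model

A *charging model* is a positive nonincreasing function $P$ on $[0,\infty)$, where $P(d)$ is the power received at distance $d$. The *Friis model* used in [1] is $\alpha/(d+\beta)^2$. Measuring length in units of $\beta$ and power in units of $\alpha/\beta^2$ turns it into

$$P(d)=(1+d)^{-2}. \tag{1}$$

The nodes $W=\{w_1,\dots,w_N\}$ lie in a square $Q$ of side $L\ge1$. The simulations in [1] correspond to $L=10/3$. Throughout, $0<\varepsilon\le1$, and constants in $O$, $\Omega$ and $\Theta$ are absolute unless the field is said to be fixed.

### B. Pointwise Discretization

Call a set $C$ *pointwise $\varepsilon$-accurate* if for every location $z$ there is a $q\in C$ with

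$$P(|q-w_i|)\ge P(|z-w_i|)/(1+\varepsilon)\quad\text{for all } i. \tag{2}$$

The method of [1] draws a circle around each node wherever the power crosses a level $P(0)(1+\varepsilon)^{-g}$. Taking one point from every face of this arrangement gives (2). For discontinuous models, edges and vertices count as faces. If the ratio of the largest to the smallest relevant power is bounded, there are $O(N/\varepsilon)$ circles and $O((N/\varepsilon)^2)$ faces.

## III. MAIN DESIGN

### A. Problem Formulation

Let node $i$ demand energy $\delta_i\ge0$. For a set $C$ of locations, let $T_C(\delta)$ be the infimum of $\sum_jt_j$ over finitely many stops $q_j\in C$ and durations $t_j\ge0$ such that

$$\sum_j t_jP(|q_j-w_i|)\ge\delta_i\quad(1\le i\le N). \tag{3}$$

Write $T^*=T_{\mathbb R^2}$. As in [1], travel time is not counted. The problem in [1] is the case of equal demands.

A finite nonempty set $C$ is an *$\varepsilon$-candidate set* if $T_C(\delta)\le(1+\varepsilon)T^*(\delta)$ for every $\delta$. Every finite pointwise $\varepsilon$-accurate set qualifies: move each stop according to (2) and multiply its duration by $1+\varepsilon$.

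For nonnegative weights $y\ne0$, define the weighted power

$$U_y(q)=\sum_i y_iP(|q-w_i|).$$

*Lemma 1:* For any charging model, a finite nonempty set $C$ is an $\varepsilon$-candidate set if and only if

$$\max_{q\in C}U_y(q)\ge U_y(z)/(1+\varepsilon)\quad\text{for all } y \text{ and } z. \tag{4}$$

*Proof:* Multiplying (3) by $y_i$ and summing shows that every feasible schedule satisfies

$$y\cdot\delta\le\sum_jt_jU_y(q_j). \tag{5}$$

Assume (4) and let $\delta\neq0$. LP duality gives weights $y$ with $U_y\le1$ on $C$ and $y\cdot\delta=T_C(\delta)$. Then $U_y\le1+\varepsilon$ everywhere, so (5) yields $T_C(\delta)\le(1+\varepsilon)T^*(\delta)$.

Conversely, let $C$ be an $\varepsilon$-candidate set, and set $\delta_i=P(|z-w_i|)$. One stop at $z$ shows $T^*(\delta)\le1$, so $T_C(\delta)\le1+\varepsilon$. Since $y\cdot\delta=U_y(z)$, inequality (5) gives (4). ■

The rest of this section uses the Friis model (1).

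### B. Reducing the Search Space

The function $U_y$ is positive, continuous and vanishes at infinity, so it attains its maximum. We call a maximizer a *peak*. By Lemma 1, only peaks need to be approximated. They lie in a region that can be much smaller than the enclosing disk used in [1].

*Lemma 2:* Every peak lies in $Q$ and within distance $1/2$ of a node.

*Proof:* Projecting a point outside $Q$ onto $Q$ strictly decreases its distance to every node, so peaks lie in $Q$. The Laplacian of $P(|q-w_i|)$ at distance $s>0$ from $w_i$ is

$$P''(s)+\frac{P'(s)}s=\frac{4s-2}{s(1+s)^4}.$$

If all nodes are farther than $1/2$ from $z$, then $U_y$ is smooth near $z$ and has positive Laplacian there. Hence $z$ is not a maximum. ■

*Lemma 3:* Let $z$ be a peak, let $r$ be its distance to the nearest node, and let $|q-z|=\ell$. Then $U_y(q)\ge(1-2\ell)U_y(z)$. If $r>0$, then also

$$U_y(q)\ge(1-\ell^2/r)\,U_y(z). \tag{6}$$

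*Proof:* Put $s_i=|w_i-z|$ and $d_i=|w_i-q|$. The first claim follows from $1+d_i\le(1+s_i)(1+\ell)$ and $(1+\ell)^{-2}\ge1-2\ell$.

For the second, put $e_i=(w_i-z)/s_i$. Then

$$d_i-s_i\le\frac{d_i^2-s_i^2}{2s_i}=-\langle q-z,e_i\rangle+\frac{\ell^2}{2s_i}.$$

Since $P$ is convex and decreasing,

$$P(d_i)\ge P(s_i)+\frac{2P(s_i)}{1+s_i}\langle q-z,e_i\rangle-\frac{P(s_i)\,\ell^2}{s_i(1+s_i)}.$$

Multiply by $y_i$ and sum. The middle terms add up to $\langle\nabla U_y(z),q-z\rangle=0$, and $s_i(1+s_i)\ge r$. ■

### C. Discretizing the Search Space

Inequality (6) permits a grid spacing of about $\sqrt{\varepsilon r}$ at distance $r$ from the nodes. Define

$$\Phi(N,L,\varepsilon)=\min\left\{\frac N\varepsilon,\ \frac{L\sqrt N}{\varepsilon},\ \frac{L^2}{\varepsilon^2}\right\}.$$

*Theorem 1:* In the Friis model, every network of $N$ nodes in a square of side $L\ge1$ has an $\varepsilon$-candidate set of size $O(\Phi(N,L,\varepsilon))$.

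*Proof:* Since $1-\varepsilon/2\ge1/(1+\varepsilon)$, it suffices to find for each peak $z$ a candidate $q$ with $U_y(q)\ge(1-\varepsilon/2)U_y(z)$.

If $N>L^2/\varepsilon^2$, then $\Phi=L^2/\varepsilon^2$. By the first part of Lemma 3, a grid of spacing $\varepsilon/4$ covering $Q$ suffices.

Otherwise $\Phi=\min\{N,L\sqrt N\}/\varepsilon\ge N$. For each integer $k\ge0$ with $r_k=2^k\varepsilon/4<1/2$, take a square grid of spacing $\gamma_k=\sqrt{\varepsilon r_k}$. Note that $\gamma_k\le\min\{2r_k,1\}$. Let $C_k$ consist of the grid points that are both within $\gamma_k$ of $Q$ and within $4r_k$ of some node. Set

$$C=W\cup\bigcup_kC_k.$$

Let a peak $z$ be at distance $r$ from the nearest node. If $r\le\varepsilon/4$, that node serves as $q$. Otherwise Lemma 2 gives a level $k$ with $r_k<r\le2r_k$. The nearest point $q$ of that grid is within $\gamma_k/\sqrt2$ of $z$, so it belongs to $C_k$. By (6), its relative loss is at most $\gamma_k^2/(2r)\le\varepsilon/2$.

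Counting grid points around each node, and then in the whole field, gives

$$|C_k|\le N\Big(\frac{8r_k}{\gamma_k}+1\Big)^2\le\frac{100Nr_k}\varepsilon,\qquad |C_k|\le\Big(\frac L{\gamma_k}+3\Big)^2\le\frac{16L^2}{\varepsilon r_k}.$$

The first bound sums to at most $100N/\varepsilon$. Using the first for $r_k\le L/\sqrt N$ and the second for the other levels gives two geometric series with total at most $232L\sqrt N/\varepsilon$. Thus $|C|=O(\Phi)$. ■

### D. Stopping Only at the Nodes

The simplest choice is $C=W$, which gives an LP with $N$ variables. Moving each stop to its nearest node at most doubles every distance, so $T_W\le4T^*$. The actual loss is much smaller.

*Theorem 2:* In the Friis model, every planar network and every demand vector satisfy

$$T_W(\delta)\le\tfrac{176}{149}\,T^*(\delta),\qquad\text{where }\tfrac{176}{149}<1.182.$$

The proof uses both the first-order and the second-order conditions at a peak, and is given in the Appendix.

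### E. Summary of the Design

To come within $18.2\%$ of the optimal delay, solve (3) over the node locations. To come within a factor $1+\varepsilon$, solve it over the set in Theorem 1. The stop merging step of [1] can be applied to either result.

## IV. WORST-CASE EVALUATION

We evaluate these bounds on constructed networks. Nodes not used by a construction are placed arbitrarily and receive weight zero.

### A. Candidate Sets in the Friis Model

Three nodes can produce a sharp peak anywhere near the center of their triangle.

*Lemma 4:* In the Friis model, let $\varepsilon\le h\le1/400$, and let three nodes form an equilateral triangle of circumradius $h$. Every $\varepsilon$-candidate set has at least $h/(5000\varepsilon)$ points within distance $6h$ of the center.

*Proof:* Put the center at the origin and call the nodes $w_1,w_2,w_3$. Fix $z$ with $|z|\le h/10$. Put $s_i=|w_i-z|\le1.1h$ and $e_i=(w_i-z)/s_i$. The barycentric coordinates of $z$ are

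$$b_i=\frac13+\frac{2\langle z,w_i\rangle}{3h^2}\ge\frac4{15}.$$

Let $\lambda_i=b_is_i/\sum_jb_js_j$, so that $\sum\lambda_i=1$ and $\sum\lambda_ie_i=0$. For any unit vector $\nu$ we have $\sum_i\langle\nu,w_i-z\rangle^2=\frac32h^2+3\langle\nu,z\rangle^2$. Therefore

$$\sum_i\lambda_i\langle\nu,e_i\rangle^2\ge\frac{(4/15)(3/2)h^2}{(1.1h)^2}>\frac14. \tag{7}$$

Choose $y_i=\lambda_i(1+s_i)^3$. Then $U_y(z)=\sum\lambda_i(1+s_i)\le5/4$. By Lemma 1, some candidate $q$ satisfies

$$U_y(q)>(1-\varepsilon)U_y(z). \tag{8}$$

Put $\ell=|q-z|$ and $d_i=|q-w_i|$. If $\ell>5h$, then $d_i>3h$ and $s_i<2h$ for all three nodes. This gives

$$\frac{U_y(q)}{U_y(z)}\le\Big(\frac{1+2h}{1+3h}\Big)^2\le1-h,$$

which contradicts (8). Hence $\ell\le5h$ and $d_i\le7h$.

Let $\nu$ be a unit vector perpendicular to $q-z$, and put $p_i=s_i-\langle q-z,e_i\rangle$. Then

$$\ell^2\langle\nu,e_i\rangle^2=d_i^2-p_i^2\le14h\,(d_i-p_i).$$

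Using $\sum\lambda_ie_i=0$ and (7), we get

$$\sum_i\lambda_i(d_i-s_i)=\sum_i\lambda_i(d_i-p_i)\ge\frac{\ell^2}{56h}.$$

We have $y_iP'(s_i)=-2\lambda_i$, $P''\le6$ and $|d_i-s_i|\le\ell$. Taylor's theorem therefore gives

$$U_y(q)-U_y(z)\le-\frac{\ell^2}{28h}+4\ell^2\le-\frac{\ell^2}{40h}.$$

Together with (8) and $U_y(z)\le5/4$, this forces $\ell^2<50h\varepsilon$.

Thus the disk $|z|\le h/10$ is covered by disks of radius $\sqrt{50h\varepsilon}$ centered at candidates within $6h$ of the origin. Comparing areas proves the claim. ■

*Theorem 3:* In the Friis model, for all $N\ge3$, $L\ge1$ and $0<\varepsilon\le1$, there is a network of $N$ nodes in a square of side $L$ for which every $\varepsilon$-candidate set has size $\Omega(\Phi(N,L,\varepsilon))$.

*Proof:* Let $h=\min\{1,L/\sqrt N\}/400$, so that $\Phi=\min\{400Nh/\varepsilon,\ L^2/\varepsilon^2\}$.

Suppose $\varepsilon\le h$. Divide $Q$ into $m^2$ equal squares, where $m=\lfloor\sqrt{N/3}\rfloor$ and hence $m^2\ge N/12$. Center a triangle from Lemma 4 in each square. The squares have side at least $400h$, so the disks of radius $6h$ are disjoint. At least $m^2h/(5000\varepsilon)=\Omega(\Phi)$ candidates are needed.

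Suppose $\varepsilon>h$. Then $\Phi\le400\min\{N,L^2/\varepsilon^2\}$. Place $\min\{N,(\lfloor L/\varepsilon\rfloor+1)^2\}$ nodes on a grid of spacing $\varepsilon$. Apply Lemma 1 with all weight on one node and with $z$ at that node. It requires a candidate at a distance $\ell$ with $(1+\ell)^2\le1+\varepsilon$, so $\ell<\varepsilon/2$. Different grid nodes therefore require different candidates. ■

### B. Pointwise Discretizations

*Proposition 1:* In the Friis model, there are three nodes in a unit square for which every pointwise $\varepsilon$-accurate set has size $\Omega(1/\varepsilon^2)$.

*Proof:* Take an equilateral triangle of circumradius $1/2$ centered at the origin. Let $|z|\le1/20$, let $q$ satisfy (2), and define $s_i,d_i,e_i$ as above. Then $1+d_i\le(1+\varepsilon/2)(1+s_i)$, so

$$\langle z-q,e_i\rangle\le d_i-s_i\le\varepsilon\qquad(i=1,2,3).$$

Each $e_i$ is within $6^\circ$ of the direction of $w_i$. If $q\ne z$, one of them is therefore within $66^\circ$ of $z-q$. It follows that $|z-q|\le\varepsilon/\cos66^\circ<3\varepsilon$. Covering the disk $|z|\le1/20$ takes at least $1/(60\varepsilon)^2$ disks of radius $3\varepsilon$. ■

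For the same three nodes, Theorem 1 uses $O(1/\varepsilon)$ candidates.

### C. Stopping Only at the Nodes

*Proposition 2:* In the Friis model, place $N$ nodes with unit demands evenly on a circle of radius $0.3$. For all sufficiently large $N$, we have $T_W>1.063\,T^*$.

*Proof:* One stop at the center shows $T^*\le1.69$. A stop at any node delivers the same average power per node, namely

$$\bar P_N=\frac1N\sum_{k=0}^{N-1}P\big(0.6\sin(\pi k/N)\big).$$

Averaging (3) over the nodes gives $T_W\ge1/\bar P_N$. As $N\to\infty$,

$$\bar P_N\to\frac2\pi\int_0^{\pi/2}\frac{dt}{(1+0.6\sin t)^2}=\frac2\pi\Big(\frac{125}{64}\arccos\frac35-\frac{15}{16}\Big)<0.5562.$$

Finally, $1/(1.69\times0.5562)>1.063$. ■

### D. Arbitrary Charging Models

*Theorem 4:* There are absolute constants $\varepsilon_0,c_0>0$ with the following property. For all $\varepsilon\le\varepsilon_0$ and $N\ge c_0\ln(1/\varepsilon)$, there are a nonincreasing step function $P$ with $\max P\le2\min P$ and a network of $N$ nodes for which every $\varepsilon$-candidate set has size $\Omega((N/\varepsilon)^2)$.

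This matches the upper bound in Section II-B. The model is a staircase whose step heights carry a binary code. Along each axis, a logarithmic number of nodes use the code to select one of $\Theta(1/\varepsilon)$ steps. Two further nodes select one of $\Theta(N)$ parts of that step.

*Proof:* Set

$$G=\lfloor1/(1200\varepsilon)\rfloor,\qquad K=\lceil768\ln G\rceil,\qquad n=\lfloor N/8\rfloor.$$

Choose $\varepsilon_0$ and $c_0$ so that $G>3$, $K\le G$ and $N\ge8K$.

*Step 1: the code.* We find bits $\xi_m$, $m\in\mathbb Z$, that vanish outside $1\le m<2G$ and satisfy

$$\#\{1\le k\le K:\ \xi_{g+k}=1,\ \xi_{j+k}=0\}\ge K/8 \tag{9}$$

for all integers $0\le g<G$ and $j\ne g$.

Start with independent fair bits. McDiarmid's inequality [11] states that if $X$ depends on $M$ independent variables, each able to change it by at most $c$, then $\Pr[X\le\mathbb EX-\lambda]\le\exp(-2\lambda^2/(Mc^2))$. The count in (9) has mean $K/4$, with $M\le2K$ and $c=2$. So (9) fails for a given pair with probability at most $e^{-K/256}\le G^{-3}$.

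By a union bound, some outcome satisfies (9) for all pairs with $-G\le j<2G$, of which there are at most $3G^2$. Now reset the bits outside $1\le m<2G$ to zero. This leaves every $\xi_{g+k}$ unchanged and cannot decrease a count. In particular, each set

$$A_g=\{1\le k\le K:\xi_{g+k}=1\}$$

has at least $K/8$ elements. For the remaining values of $j$, all $\xi_{j+k}$ vanish, so (9) holds for them too.

*Step 2: the staircase.* Define

$$\chi(j)=\min\{\max\{j,0\},3G\},\qquad f(u)=-2\chi(\lfloor u\rfloor)+\xi_{\lfloor u\rfloor}.$$

The function $f$ is nonincreasing and takes values in $[-6G,0]$. It drops by at least one at each of $1,\dots,3G$. Also,

$$\chi(j)+\chi(j')\ge\min\{j+j',3G\}. \tag{10}$$

For integers $0\le g<G$ and $0\le i<n$, consider the open interval

$$I=\big(g+i/n,\ g+(i+1)/n\big),$$

with midpoint $u_I$. These $Gn$ intervals are disjoint. Fix one of them.

*Step 3: selecting $g$.* Pick $k'\in A_{G-1-g}$ and define

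$$F_1(u)=f(G+k'-u)+\frac1{|A_g|}\sum_{k\in A_g}f(u+k).$$

Let $j=\lfloor u\rfloor$. By monotonicity and (10), each $k\in A_g$ satisfies

$$\begin{aligned}f(G+k'-u)+f(u+k)&\le f(G-1-j+k')+f(j+k)\\&\le-2(G-1+k+k')+1+\xi_{j+k}.\end{aligned}$$

At $u=u_I$ equality holds throughout, with $\xi_{g+k}=1$. Averaging over $k$ shows that $F_1(u)\le F_1(u_I)$ for all $u$. By (9),

$$F_1(u)\le F_1(u_I)-1/8\quad\text{if }\lfloor u\rfloor\ne g. \tag{11}$$

*Step 4: selecting $i$.* Define

$$F_2(u)=f\big(u+1-(i+1)/n\big)+f\big(G+i/n-u\big).$$

At $u_I$, the two arguments have integer parts $g$ and $G-1-g$. For every $u$ their integer parts sum to at least $G-1$, so (10) gives $F_2(u)\le F_2(u_I)+2$.

If $\lfloor u\rfloor=g$, the integer parts are at least $g$ and $G-1-g$ respectively, so $F_2(u)\le F_2(u_I)$. If in addition $u\notin I$, one of them is strictly larger, so $F_2(u)\le F_2(u_I)-1$.

Combining these facts with (11), the function $F_I=24F_1+F_2$ satisfies

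$$F_I(u)\le F_I(u_I)\ \text{ for all }u,\qquad F_I(u)\le F_I(u_I)-1\ \text{ for }u\notin I. \tag{12}$$

It is a nonnegative combination, of total weight $50$, of functions $f(u+a)$ and $f(b-u)$. Over all choices of $I$, at most $K+n$ values of $a$ and $K+n$ values of $b$ occur.

*Step 5: the network.* For a large $R$, set

$$P(d)=12G+f(d-R)\in[6G,12G].$$

For each $a$ that occurs, place nodes at $(-R-a,0)$ and $(0,-R-a)$. For each $b$, place nodes at $(R+b,0)$ and $(0,R+b)$. This uses at most $4(K+n)\le N$ nodes.

The distance from $(u,v)$ to $(-R-a,0)$ is at least $R+a+u$. That node therefore receives at most $12G+f(u+a)$ from a stop at $(u,v)$. For fixed $(u,v)$, the excess distance tends to zero as $R\to\infty$. Since $f$ is constant on each interval $[j,j+1)$, the power bound is an equality for large $R$. The same reasoning applies to the other three families of nodes. Fix $R$ so that equality holds for all these nodes at all the finitely many points $(u_I,u_J)$.

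Given intervals $I$ and $J$, weight the horizontal nodes as in $F_I$ and the vertical nodes as in $F_J$. The total weight is $100$, so

$$U_y(u,v)\le1200G+F_I(u)+F_J(v),$$

with equality at $z=(u_I,u_J)$. Moreover, $U_y(z)\le1200G\le1/\varepsilon$. By (12), every $q\notin I\times J$ has

$$U_y(q)\le U_y(z)-1\le(1-\varepsilon)U_y(z)<U_y(z)/(1+\varepsilon).$$

Lemma 1 thus requires a candidate in each of the $(Gn)^2=\Omega((N/\varepsilon)^2)$ disjoint squares $I\times J$. ■

## V. RELATED WORK

The closest work falls into two groups: discretization for wireless charging, and restricted locations in geometric optimization.

In the first group, the delay problem and the $O((N/\varepsilon)^2)$ bound are due to Fu et al. [1]. Shi and Hou [2] had used concentric circles for base station placement. Later work on mobile charging uses a uniform grid of spacing proportional to $\varepsilon\beta$ [3], which gives the $L^2/\varepsilon^2$ case of Theorem 1. Both charging discretizations are pointwise, so Proposition 1 applies to them. Xu, Zeng and Zhang [4] use duality and weighted sums of received power to find hovering locations for an aerial charger, and Lemma 1 rests on the same standard duality. We know of no earlier lower bound on the size of reusable candidate sets for charging.

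In the second group, candidate sets resemble Matoušek's approximate centroid sets [5], and grids that coarsen with distance are standard in clustering [6]. Obtaining error $\varepsilon$ from spacing $\sqrt\varepsilon$ is familiar from Dudley's approximation of convex bodies [7].

By Lemma 1, Theorem 2 is a weak maximum principle of the kind introduced by Ugaheri [8], here with a constant close to one. Its proof starts from an argument of Fekete and Meijer [9], who move the Weber point to the nearest input point and use the first-order condition. They also use the circle as a hard example. The distance estimate in our Appendix follows Dumitrescu, Tóth and Xu [10]. For the nonconcave Friis objective we add the localization of Lemma 2 and a second-order condition.

## VI. CONCLUSION

We determined how many candidate stops are needed to preserve the charging delay for all demands. For general nonincreasing models with power ratio two, the quadratic bound of Fu et al. is optimal when $\varepsilon$ is small and $N\ge c_0\ln(1/\varepsilon)$. For the Friis model, the answer is $\Theta(\min\{N/\varepsilon,L\sqrt N/\varepsilon,L^2/\varepsilon^2\})$, and the node locations alone have a worst-case ratio between $1.063$ and $1.182$. We leave open whether a ring of nodes is the worst case for that ratio.

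## APPENDIX

### A. Proof of Theorem 2

Let $z$ be a peak of $U_y$, and let $w_1$ be a nearest node, at distance $r$. By Lemma 1, it suffices to prove $U_y(w_1)\ge\frac{149}{176}U_y(z)$. This is immediate if $r=0$, so by Lemma 2 we may assume $0<r\le1/2$.

Let $s_i=|w_i-z|\ge r$, and let $\phi_i\in[0,\pi]$ be the angle between $w_1-z$ and $w_i-z$. Put

$$\pi_i=\frac{y_iP(s_i)}{U_y(z)},\qquad\tau_i=\frac r{1+s_i},\qquad x_i=2\sin\frac{\phi_i}2-1,\qquad c_i=\cos\phi_i.$$

Then $\sum\pi_i=1$, $0<\tau_i\le1/3$, $|x_i|\le1$ and $c_i=\frac12-x_i-\frac12x_i^2$.

*Distances.* Consider the point at distance $r$ from $z$ on the segment from $z$ to $w_i$. The triangle inequality through this point gives

$$|w_1-w_i|\le2r\sin(\phi_i/2)+s_i-r=s_i+rx_i.$$

Hence $P(|w_1-w_i|)\ge P(s_i)(1+\tau_ix_i)^{-2}$. For $-1<u\le1/3$,

$$(1+u)^{-2}=1-2u+u^2\Big(\frac2{1+u}+\frac1{(1+u)^2}\Big)\ge1-2u+\frac{33}{16}u^2.$$

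It follows that

$$\frac{U_y(w_1)}{U_y(z)}\ge\sum_i\pi_i\Big(1-2\tau_ix_i+\frac{33}{16}\tau_i^2x_i^2\Big). \tag{13}$$

*Optimality of the peak.* The derivative of $U_y$ at $z$ in the direction of $w_1$ vanishes, so

$$\sum_i\pi_i\tau_ic_i=0. \tag{14}$$

The second derivative in the perpendicular direction is nonpositive, so

$$\sum_i\pi_i\Big(\frac{6(1-c_i^2)}{(1+s_i)^2}-\frac{2c_i^2}{s_i(1+s_i)}\Big)\le0.$$

Multiplying by $r^2/2$ and using $r\le s_i$ gives

$$\sum_i\pi_i\big(3\tau_i^2(1-c_i^2)-\tau_ic_i^2\big)\le0. \tag{15}$$

*Combining the inequalities.* Add $-\frac54$ times the sum in (14) and $\frac38$ times the sum in (15) to the right side of (13). This cannot increase it, so

$$\frac{U_y(w_1)}{U_y(z)}\ge1-\sum_i\pi_i\big(a(x_i)\tau_i-b(x_i)\tau_i^2\big), \tag{16}$$

where, with $c=\frac12-x-\frac12x^2$,

$$a(x)=2x+\tfrac54c+\tfrac38c^2,\qquad b(x)=\tfrac{33}{16}x^2+\tfrac98(1-c^2).$$

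Expanding these polynomials gives

$$32a=36-(1-x)(13+x+15x^2+3x^3),$$

$$32(3a-b)=42-18x^2(1-x)(5+x).$$

Thus $a\le9/8$ and $3a-b\le21/16$ on $[-1,1]$. For $0\le\tau\le1/3$,

$$a\tau-b\tau^2=a\tau(1-3\tau)+(3a-b)\tau^2\le\frac98\tau-\frac{33}{16}\tau^2\le\frac{27}{176}.$$

Substituting into (16) yields $U_y(w_1)/U_y(z)\ge149/176$. ■
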